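# Convexity-preserving projections of finite rank do not converge in dimension two or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bay, Grammont and Maatouk obtain their *constrained* Kimeldorf–Wahba correspondence by approximating a Gaussian process with finite-rank projections that preserve the constraint. We show that, for convexity, no such approximation exists on a convex body $X$ of dimension $d\ge2$. Every bounded finite-rank linear projection of $\mathcal C^k(X)$ that preserves convexity has relative error at least $c(X)>0$ on some polynomial of degree at most three, whatever its rank, range and norm. The degree is optimal. Consequently, the mean square error of such projections is bounded away from zero for the Gaussian and Matérn covariance functions. Examples show that the result fails without idempotence.

**Keywords:** convexity constraint; shape-preserving projection; Gaussian process; Reproducing Kernel Hilbert Space; lower bound

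## 1 Introduction

Let $X\subset\mathbb R^d$ be compact and convex, with nonempty interior $\Omega$. An unknown function on $X$ is modelled by a zero-mean Gaussian Process (GP) $Y$ with Reproducing Kernel Hilbert Space (RKHS) $H$. Let $I$ be the set of functions that match finitely many observations. By Kimeldorf and Wahba [6], the posterior mean minimizes $\|h\|_H$ over $H\cap I$.

Suppose that the function also belongs to a closed convex set $C$. Bay, Grammont and Maatouk [3] replace $Y$ by $Y^N=\pi_NY$, where the $\pi_N$ are finite-rank projections converging to the identity. They prove that the Maximum *A Posteriori* (MAP) estimators of $Y^N$ converge to the solution of
$$\min_{h\in H\cap C\cap I}\|h\|_H^2 .\tag{P}$$
Besides a feasibility condition, their theorem requires
$$\pi_N(C)\subset C .\tag{H2}$$
They treat $X=[0,1]$, where piecewise linear interpolation satisfies (H2) for boundedness, monotonicity and convexity. They also announce an extension to several variables, and propose adapting $\pi_N$ to $C$ when (H2) fails.

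Tensor-product hat functions give this extension for boundedness, monotonicity and componentwise convexity [2]. Assumption (H2) is used again for the error bounds of [5].

For convexity itself, the known obstructions concern prescribed spaces. Choné and Le Meur [4, 7] showed that convex piecewise linear functions are not dense among convex functions, under a geometric condition on the meshes (see also [1]). The existence of shape-preserving projections onto a given subspace is studied in [8, 9]. To our knowledge, these results leave open whether other finite-dimensional spaces and other degrees of freedom could satisfy (H2) and converge. We prove that they cannot.

Call $\pi$ **admissible** if, for some integer $k\ge0$, it is a bounded linear operator of finite rank on $\mathcal C^k(X)$, satisfies $\pi^2=\pi$, and maps convex functions to convex functions. It may use values, derivatives or integrals, and need not be local or positive. For $d\ge2$, we show that
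$$\inf_{\pi\text{ admissible}}\ \max_{p\ne0,\ \deg p\le3}\frac{\|\pi p-p\|_{L^1(X)}}{\|p\|_{L^1(X)}}>0 .$$

The proof borrows several classical tools: Korovkin's use of test polynomials, the stability of Pexider's functional equation, and the weak-type inequality, stopping arguments and partitions of unity of Calderón–Zygmund theory [12].

Section 2 describes the obstruction for convolution operators. Section 3 proves the lower bound and its consequence for GPs. Section 4 tests the assumptions on examples.

## 2 The natural obstruction for translation-invariant operators

Convolution with a probability measure preserves convexity. It moves the curvature of a function by a random step. Unless it is the identity, it is not a projection, because two independent steps go further than one. We need a form of this fact that tolerates rare long steps.

We write $a\lesssim b$ for $a=O(b)$. Let $\psi(s)=1-e^{-s^2/2}$. Then $\psi(s)$ is comparable to $\min(1,s^2)$, $|\psi'|\lesssim\sqrt\psi$, and almost everywhere
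$$|f(s)|+|f'(s)|+|sf'(s)|\lesssim1\qquad\text{for }f\in\{\psi,\psi',\sqrt\psi\}.\tag{1}$$

**Proposition 1.** *For all real $s,t$,*
$$|\psi(s+t)-\psi(s)-\psi(t)-\psi'(s)\psi'(t)|\lesssim\psi(s)\sqrt{\psi(t)}+\psi(t)\sqrt{\psi(s)} .$$
*In particular, if $s,t$ are independent with the same law and $\mathbb E\psi(s)=a$, then $\mathbb E\psi(s+t)\ge2a-O(a^{3/2})$.*

*Proof.* Let $R(s,t)$ be the expression inside the absolute value. It vanishes on both axes, and $\partial_s\partial_tR=\psi''(s+t)-\psi''(s)\psi''(t)$ vanishes at the origin. Hence $|R|\lesssim|st|(|s|+|t|)$ for $|s|,|t|\le1$. For $|s|>1$, use $|R|\lesssim\min(1,|t|)$, and argue symmetrically for $|t|>1$. The last claim follows from $\mathbb E[\psi'(s)\psi'(t)]\ge0$ and the Cauchy–Schwarz inequality. ∎

In dimension one, interpolation escapes this obstruction: it moves curvature to the knots, and a second application leaves it there. In higher dimension, we will show that an accurate convexity-preserving operator behaves enough like a convolution for Proposition 1 to apply.

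## 3 The main result

Let $d\ge2$. Throughout Sections 3.1 and 3.2 we assume, towards a contradiction, that

**(A)** there are admissible $\pi_N$ such that $D^2\pi_Np\to D^2p$ in the sense of distributions on $\Omega$, for every polynomial $p$ of degree at most $3$.

Limits are taken as $N\to\infty$, and the index $N$ is usually omitted. Write $B_R=B(0,R)$. After a translation and a dilation, $\overline B_4\subset\Omega$. We fix three smooth functions:

- a cut-off $0\le\varphi\le1$, supported in $B_1$ and equal to $1$ on $B_{1/2}$;
- a cut-off $0\le\chi\le1$, supported in $B_{3/2}$ and equal to $1$ on $B_{5/4}$;
- an even probability density $\kappa$ supported in $B_1$, with $\kappa_h=h^{-d}\kappa(\cdot/h)$.

For a symmetric matrix $A$, let $q_A(x)=\frac12x^\top Ax$. Put $q=q_{\rm Id}$, $q_n=q_{n\otimes n}$ and $A:A'=\operatorname{tr}(AA')$. We use the directions and ridge functions
$$\mathcal N=\{e_1\}\cup\{e_1\pm e_i:\ 2\le i\le d\},\qquad \ell_{n,b}(x)=(n\cdot x-b)_+ .$$
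The variable $b$ ranges over a compact interval containing $n\cdot X$ for all $n\in\mathcal N$. Thus $\int\ell_{n,b}\,db=q_n$ up to an affine function.

We write $f\preccurlyeq g$ if $g+f$ and $g-f$ are both convex. A linear operator that preserves convexity preserves this relation and maps affine functions to affine functions. We therefore discard affine terms freely.

### 3.1 Approximation of the projections by smoothing operators

The operator $M_hf(x)=\int f((1-h)x+hz)\kappa(z)\,dz$ maps $\mathcal C^0(X)$ into $\mathcal C^\infty(X)$ and preserves convexity. It tends strongly to the identity on each $\mathcal C^k(X)$ as $h\to0$. Set $T=M_h\pi_NM_h$.

We choose $h=h_N$ so small that $T$ has the convergence property in (A) and
$$\max_{|A|\le1}|D^2(T^2-T)q_A|+\sum_{n\in\mathcal N}\int|D^2(T^2-T)\ell_{n,b}|\,db\longrightarrow0\quad\text{in }L^1_{\rm loc}(\Omega).\tag{2}$$

To see that this is possible, fix $N$ and let $V$ be the range of $\pi_N$ modulo affine functions, with any norm. Its convex elements form a closed cone containing no line. This cone spans $V$, since differences of smooth convex functions are dense in $\mathcal C^k(X)$. Hence there is a linear form $\lambda$ with $\lambda\ge\|\cdot\|$ on the cone, and there is $v_0\in V$ with $v\preccurlyeq\|v\|v_0$ for all $v\in V$.

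We have $T^2-T=M_h[\pi_N(M_h^2-{\rm Id})]\pi_NM_h$, and the norm $\eta_h$ of the bracket on $V$ tends to $0$ with $h$. So, for convex $f$,
$$(T^2-T)f\preccurlyeq\eta_h\,\lambda(\pi_NM_hf)\,M_hv_0 .$$
As $h\to0$, $D^2M_hv_0$ stays bounded in $L^1_{\rm loc}$. The numbers $\lambda(\pi_NM_hq_A)$ and $\int\lambda(\pi_NM_h\ell_{n,b})\,db=\lambda(\pi_NM_hq_n)$ also stay bounded. This gives (2).

Put
$$w_A=Tq_A,\qquad w=Tq,\qquad w_n=Tq_n,\qquad u_{n,b}=T\ell_{n,b}.$$
Locally bounded families of convex functions are relatively compact, and convergence to a $\mathcal C^1$ limit entails locally uniform convergence of the gradients [10, Theorems 10.9 and 25.7]. Hence $w_A\to q_A$ in $\mathcal C^1_{\rm loc}(\Omega)$, up to affine functions. Define
$$\mathcal E_0=\max_{|A|\le1}\big(|D^2w_A-A|+|D^2Tw_A-A|\big),\qquad\mathcal E=\mathcal E_0+\sqrt{\mathcal E_0}.$$

**Proposition 2.** *$\mathcal E\to0$ in $L^1_{\rm loc}(\Omega)$.*

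*Proof.* The linear map $\Phi_x:A\mapsto D^2w_A(x)$ preserves positive semidefinite matrices, and $\Phi_x$ tends to the identity in the sense of distributions. Let $c=\Delta w/d\ge0$.

The defect $\mathcal D(\Phi_x)$ of Lemma 1 (Section 3.4) is nonnegative, linear in $\Phi_x$, and zero at the identity. It therefore tends to $0$ in $L^1_{\rm loc}$. By that lemma, $D^2w_A-cA\to0$ in $L^1_{\rm loc}$.

Take $A\neq0$ of trace zero and $\zeta\in\mathcal C_c^\infty(\Omega)$. Then $\Delta[\zeta(w_A-q_A)]\to0$ in $L^1$. For $g\in\mathcal C_c^\infty$, the Calderón–Zygmund inequality [12] states that $|\{|D^2g|>t\}|\lesssim\|\Delta g\|_{L^1}/t$. Thus $c\to1$ locally in measure.

Since $|c-1|=(c-1)+2(1-c)_+$ and $c\to1$ as distributions, we get $c\to1$ in $L^1_{\rm loc}$. The term $D^2Tw_A$ is then controlled by (2). ∎

We next represent $\partial_{11}T$ by a positive semidefinite matrix-valued measure $S$ on $X\times X$:
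$$\int\zeta\,\partial_{11}Tf\,dx=\int\zeta(x)\,D^2f(y):S(dx,dy),\qquad\zeta\in\mathcal C^0(X),\ f\in\mathcal C^\infty(X).\tag{3}$$
Indeed, if $\sum_j\zeta_j(x)D^2f_j(y)$ is positive semidefinite everywhere, then $\sum_j\zeta_j(x)f_j$ is convex for each $x$. Hence $\sum_j\int\zeta_j\partial_{11}Tf_j\ge0$. This defines a positive functional on a subspace of the continuous symmetric matrix fields that contains the order unit ${\rm Id}$. By Krein's theorem [11, Chapter V], it has a positive extension to all such fields, which is $S$.

Define a second positive semidefinite measure $S^w$ by $A:S^w=D^2w_A(y):S$. The $x$-marginals of $A:S$ and $A:S^w$ have densities $\partial_{11}w_A$ and $\partial_{11}Tw_A$. By the Cauchy–Schwarz inequality,
$$S_{11}(dx,X)=(1+O(\mathcal E))\,dx,\qquad|S-S_{11}\,e_1\otimes e_1|(dx,X)\lesssim\mathcal E\,dx,\tag{4}$$
and the same holds for $S^w$. Applying (3) to functions of $n\cdot y$ gives, for $n\in\mathcal N$ and bounded Borel $F$,
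$$\iint F(x,b)\,\partial_{11}u_{n,b}(x)\,db\,dx=\int F(x,n\cdot y)\,(n\otimes n):S(dx,dy).\tag{5}$$

Finally, fix $n$ with $n_1=1$, a unit vector $v\perp n$, and $0\le\eta\le1$. Then
$$g\preccurlyeq w_n+q_n+\eta q\quad\Longrightarrow\quad|\partial_1\partial_vTg|\lesssim\mathcal E+\sqrt\eta .\tag{6}$$
Indeed, $Tg\preccurlyeq G:=Tw_n+w_n+\eta w$, so that
$$|\partial_1\partial_vTg|^2\le\partial_{11}G\,\partial_{vv}G\lesssim(1+\mathcal E_0)(\mathcal E_0+\eta).$$
In particular, if $\eta\to0$, every distributional limit of $\partial_{11}Tg$ is annihilated by $\partial_v$.

### 3.2 Asymptotic analysis

We begin at a fixed scale. Let $\Lambda=\delta_x(dy)\,dx$. Convergence of measures is tested on $\mathcal C_c(\Omega\times X)$. For a ball $B\subset B_3$, put
$$\beta(B)=\sup\Big\{\Big|\int\varphi\,\partial_{11}(Tg-g)\Big|:\ g\in\mathcal C_c^\infty(B),\ g\preccurlyeq q+w\Big\}.$$
Adding test functions with suitable signs shows that $\sum\beta(B)\le\beta(B_3)$ for any disjoint family of such balls.

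**Proposition 3.** *(a) $S_{11}\to\Lambda$. (b) $S^w_{11}\to\Lambda$. (c) $\beta(B_3)\to0$.*

*Proof.* (a) By (4), any subsequential limit has the form $k(x,dy)\,dx$, where $k(x,\cdot)$ is a probability measure on $X$. Let $n_1=1$.

Applying (3) and (A) to $(n\cdot y)^3$ shows that $k(x,\cdot)$ has mean $x$. Let $\Sigma(x)$ be its covariance matrix. Applying (3) and (6) to $(n\cdot y)^4$ shows that $n^\top\Sigma(x)n=f_n(n\cdot x)$ for some function $f_n$. Taking a third difference in $n$ gives
$$\sum_{j=0}^3(-1)^j\binom3jf_{n+je_2}\big((n+je_2)\cdot x\big)=0 .$$
For $j=1,2,3$, differentiate along a vector orthogonal to $n+je_2$ but not to $n$. This yields $f_n'''=0$.

When $x$ tends to an extreme point $x_0$ of $X$, any probability measure on $X$ with mean $x$ tends to $\delta_{x_0}$. Hence $f_n(n\cdot x_0)=0$. Since $X$ has at least three extreme points, the quadratic polynomial $f_n$ has three roots for a dense set of $n$. Thus $\Sigma=0$.

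(b) Let $\Lambda'$ be a subsequential limit, and take $\zeta\in\mathcal C_c^\infty(\Omega)$ with $|\zeta|\le1$. The function $g=\zeta(w_n-q_n)$ satisfies $D^2g=\zeta(D^2w_n-n\otimes n)+o(1)$ uniformly. Therefore
$$\partial_{11}Tg\longrightarrow\int\zeta(y)\,(\Lambda'-\Lambda)(\cdot,dy).$$
This limit does not depend on $n$. By (6), it is annihilated by $\partial_v$ whenever $v$ is orthogonal to some $n\in\mathcal N$. These vectors span $\mathbb R^d$, so the limit is constant.

On $\Omega\times\Omega$, the measure $\Lambda'-\Lambda$ is therefore the product of $dx$ and a measure in $y$. In particular it vanishes on the diagonal. It follows that $\Lambda'\ge\Lambda$, and equality of the $x$-marginals gives $\Lambda'=\Lambda$.

(c) Take any $g=g_N\in\mathcal C_c^\infty(B_3)$ with $g\preccurlyeq q+w$. The convex functions $q+w\pm g$ are locally bounded. Along a subsequence, $g$ thus converges to some $g_\infty\preccurlyeq2q$. This limit is $\mathcal C^1$, so the convergence holds in $\mathcal C^1$. We may also assume that $D^2Tg\to D^2g_\infty+W$ for a matrix-valued measure $W$.

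Statements (3), (4), (a) and (b) hold with any unit vector in place of $e_1$. Apply them to
$$D^2(y_jg)=y_jD^2g+e_j\otimes\nabla g+\nabla g\otimes e_j .$$
Since $g\preccurlyeq q+w$, they allow us to replace the factor $y_j$ by $x_j$ in (3). We obtain
$$D^2T(y_jg)\longrightarrow D^2(x_jg_\infty)+x_jW .$$
Hence both $W$ and $x_jW$ have curl-free rows. For $l\ne j$, this gives
$$0=\partial_j(x_jW_{il})-\partial_l(x_jW_{ij})=W_{il}.$$
As $d\ge2$, we conclude that $W=0$. ∎

We now locate the scale at which $T$ starts to displace curvature. This scale may vary from point to point. Fix a small $\alpha>0$ and put
$$\varepsilon=\alpha^3,\qquad\gamma=\Big(\int_{B_4}\mathcal E+\beta(B_3)+\frac1N\Big)^{1/2},\qquad\theta=\gamma^{1/(d+5)} .$$
Both $\gamma$ and $\theta$ tend to $0$. **Implied constants do not depend on $\alpha$ or $N$.** Terms $o(1)$ may depend on $\alpha$, and all statements below are for $N$ large.

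Let
$$c_r(x)=\sum_{n\in\mathcal N}\int\psi\Big(\frac{n\cdot x-b}r\Big)\partial_{11}u_{n,b}(x)\,db,\qquad\mu=\varphi(x)S_{11}(dx,dy).$$
A ball $B=B(y,\tau)$ with $y\in B_2$ and $\tau\le1$ is called *good* if
$$\int_B\mathcal E+\beta(B)\le\gamma\tau^d\qquad\text{and}\qquad\int_Bc_{\varepsilon\tau}\le\alpha\tau^d,\tag{7}$$
and *bad* otherwise.

**Proposition 4.** *There is a $\frac12$-Lipschitz function $\rho:B_2\to(0,\infty)$, with $\sup\rho\to0$, such that $B(y,\tau)$ is good whenever $\rho(y)\le\tau\le1$. Moreover, if*
$$r=\varepsilon\rho,\qquad t_n=\frac{n\cdot(x-y)}{r(x)},\qquad A_n=\int\psi(t_n)\,d\mu,$$
*then $\sum_{n\in\mathcal N}A_n\gtrsim\alpha$.*

*Proof.* Define
$$\rho(x)=\sup\{2\tau-\tfrac12|x-y|:\ B(y,\tau)\text{ is bad}\}.$$
The Lipschitz and goodness properties are immediate. By (5) and Proposition 3(a), all balls of radius at least a fixed $\tau_0>0$ are eventually good. Hence $\sup\rho\to0$.

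For fixed $N$, the function $\partial_{11}u_{n,b}(x)$ is bounded. So $c_{\varepsilon\tau}\to\sum_n\partial_{11}w_n$ uniformly as $\tau\to0$. Since $\partial_{11}w_n=1+O(\mathcal E)$ and $\alpha$ is small, the two conditions in (7) are incompatible for small $\tau$. Thus $\rho>0$.

For each $x\in B_{1/4}$, choose a bad ball $B(y,\tau)$ with $2\tau-\frac12|x-y|\ge\frac12\rho(x)$. Then $|x-y|\le4\tau$, the ball lies in $B_{1/2}$, and $\rho\le7\tau$ on it. Vitali's covering lemma gives a disjoint subfamily with $\sum\tau^d\gtrsim1$.

The balls violating the first condition in (7) contribute at most $\gamma$ to this sum. Each of the others satisfies
$$\int_Bc_{r(x)}(x)\,dx\gtrsim\int_Bc_{\varepsilon\tau}>\alpha\tau^d .$$
Summing, and using (4) and (5), proves the claim. ∎

We will use Whitney partitions of unity. For $0<\sigma\le\frac1{10}$, there are finitely many smooth $\chi_i\ge0$ with sum $1$ on $\overline B_{7/4}$, each supported in a ball $B(y_i,\sigma\rho_i)$, where $\rho_i=\rho(y_i)$. These balls have bounded overlap, $|D^j\chi_i|\lesssim(\sigma\rho_i)^{-j}$ for $j\le2$, and $\sum_i\rho_i^d\lesssim\sigma^{-d}$.

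For $y\in B_2$ and $n\in\mathcal N$, define
$$m_n(y,db)=(\kappa_{\theta\rho(y)}*\partial_{11}u_{n,b})(y)\,db,\qquad s_n=\frac{n\cdot y-b}{r(y)},$$
$$a_n(y)=\int\psi(s_n)\,m_n(y,db),\qquad\omega_n(y)=\int\psi'(s_n)\,m_n(y,db).$$
Thus $a_n$ and $\omega_n$ measure the size and the drift of one step near $y$.

By (7), the mean of $\mathcal E$ is $O(\theta^5)$ on every ball of radius comparable to $\theta\rho(y)$ inside $B(y,51\rho(y))$. In particular, $m_n(y,\cdot)$ has mass $1+o(1)$.

To separate short steps from long ones, put
$$\vartheta(x,y)=\chi(y)\,\min\Big\{1,\Big(2-\frac{|x-y|}{\sqrt\varepsilon\,\rho(y)}\Big)_+\Big\}.$$
The next proposition replaces translation invariance.

**Proposition 5.** *For each $n\in\mathcal N$:*

*(a) $a_n\lesssim\alpha$, $|\omega_n|\lesssim\sqrt\alpha$, $A_n\lesssim\alpha$ and $\int(1-\vartheta)\,d\mu\lesssim\alpha$;*

*(b) $\int\vartheta\,\psi'(t_n)\,\omega_n(y)\,d\mu\ge-O(\alpha^{3/2})$;*

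*(c) $\int\vartheta\,a_n(y)\,d\mu\ge A_n-O(\alpha^2)$.*

*Proof.* (a) Fix $y_0\in B_2$ and let $\rho_0=\rho(y_0)$. On $B(y_0,50\rho_0)$, define $a_n^0,\omega_n^0$ like $a_n,\omega_n$, but with $\rho(y)$ replaced by $\rho_0$.

A displacement along $v\perp n$ does not change $n\cdot y$. Moreover,
$$\partial_v(\kappa_h*\partial_{11}u)=\partial_1\kappa_h*\partial_1\partial_vu .$$
Apply this to $u=T\int f(b)\ell_{n,b}\,db$ with $|f|\le1$, and use (6). We get
$$|\partial_va_n^0|+|\partial_v\omega_n^0|=o(1/\rho_0).\tag{8}$$
So, up to $o(1)$, both functions depend only on $n\cdot y$. By (1), (4) and (5), we also have
$$a_n^0(y)=\int\psi\Big(\frac{n\cdot(x-z)}{\varepsilon\rho_0}\Big)\kappa_{\theta\rho_0}(y-x)\,S_{11}(dx,dz)+o(1).\tag{9}$$
The same formula holds for $\omega_n^0$ with $\psi'$ in place of $\psi$. The measure in (9) is the same for all $n$.

Consider a triple $n_-=e_1-e_i$, $n_0=e_1$, $n_+=e_1+e_i$. Each member $n$ is a linear combination of the other two, $n'$ and $n''$. Hence (9) gives
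$$a^0_n\lesssim a^0_{n'}+a^0_{n''}+o(1).$$
Let $y$ lie in the plane $y_0+\operatorname{span}(e_1,e_i)$, with $|y-y_0|\le5\rho_0$. Average this inequality over the segment of length $2\rho_0$ in that plane which is centred at $y$ and orthogonal to $n$.

By (8), the left side is constant on the segment up to $o(1)$. The segment is transverse to the level sets of $n'\cdot y$ and $n''\cdot y$. By (8) again, the averages on the right are therefore bounded, up to $o(1)$, by a constant times the averages over $B(y_0,50\rho_0)$. These are $O(\alpha)$ by (7).

Thus $a_n^0(y)\lesssim\alpha$. Taking $y=y_0$ gives $a_n\lesssim\alpha$, and then $|\omega_n|\lesssim\sqrt\alpha$ by the Cauchy–Schwarz inequality.

When $|x-y|\le\theta\rho(y)$, we have $\rho(x)/\rho(y)=1+O(\theta)$. In particular, uniformly in $x$,
$$\int\varphi(y)\kappa_{\theta\rho(y)}(y-x)\,dy=\varphi(x)+o(1).$$
Taking $y=y_0$ in (9) and integrating against $\varphi$ therefore gives
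$$\int\varphi\,a_n=A_n+o(1).\tag{10}$$
So $A_n\lesssim\alpha$. Since $\mathcal N$ spans $\mathbb R^d$, it follows that
$$\mu\{|x-y|>r(x)\}\lesssim\alpha .\tag{11}$$
Finally, $\vartheta=1$ when $x\in B_1$ and $|x-y|\le r(x)$. This proves (a).

(b) For all $s,s'$,
$$|\psi'(s)+\psi'(s')-2\psi'(\tfrac{s+s'}2)|\lesssim\psi(s)+\psi(s').$$
On the planar disc considered above, (9) thus gives
$$\omega^0_{n_-}+\omega^0_{n_+}-2\omega^0_{n_0}=O(\alpha).$$
By (8), Lemma 3 applies in the coordinates $n_\pm\cdot(y-y_0)/\rho_0$. Also, by (1) and the smoothness of $\kappa$, the derivatives of $a_n^0$ and $\omega_n^0$ with respect to $\log\rho_0$ are $O(1)$. Hence
$$|\omega_n(y)-\omega_n(y_0)|\lesssim\alpha+|y-y_0|/\rho_0\qquad\text{for }y\in B_2\cap B(y_0,\rho_0).\tag{12}$$

We have $\int|\psi'(t_n)|\,d\mu\lesssim\sqrt\alpha$. Using (12), (a) and the computation that gave (10), we obtain
$$\int\vartheta\,\psi'(t_n)\omega_n(y)\,d\mu=\int\psi'(t_n)\omega_n(x)\,d\mu+O(\alpha^{3/2})=\int\varphi\,\omega_n^2+O(\alpha^{3/2}).$$
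This proves (b).

(c) The derivative estimates above give $|\partial_va_n|\lesssim1/\rho$ for $v\perp n$. Also $|\nabla a_n|\lesssim1/(\theta\rho)$.

Take the partition with $\sigma=\frac1{10}$. Let $F_i=\kappa_{\theta^2\rho_i}*(\chi_i\chi a_n)$, and let $\bar F_i(y)$ be the mean of $F_i$ on the segment $y+[-\rho_i/10,\rho_i/10]e_1$. The sums $F=\sum F_i$ and $\bar F=\sum\bar F_i$ satisfy
$$F=\chi a_n+O(\theta),\qquad|\bar F|\lesssim\alpha,\qquad|\nabla\bar F|\lesssim1/\rho .$$
The last bound holds along $e_1$ because of the averaging, and along $n^\perp$ because it holds for $a_n$.

A Dirac mass minus the uniform law on an interval centred at the same point has a compactly supported second primitive. Therefore $F_i-\bar F_i=\partial_{11}G_i$, with $G_i\in\mathcal C_c^\infty(B(y_i,\rho_i))$ and $|D^2G_i|\lesssim\theta^{-4}$. By (3), (4) and (7),
$$\int(F-\bar F)(y)\,d\mu=\sum_i\int\varphi\,\partial_{11}TG_i+O(\theta^{-4}\gamma^2)=\int\varphi\,(F-\bar F)+O(\theta^{-4}\gamma).$$
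Together with (4) and (10), this yields
$$\int\chi(y)a_n(y)\,d\mu=A_n+\int\big(\bar F(y)-\bar F(x)\big)\,d\mu+o(1).$$
Splitting according to (11), the last integral is $O(\varepsilon+\alpha^2)$. By (a), replacing $\chi(y)$ with $\vartheta$ costs $O(\alpha^2)$. ∎

Two successive applications of $T$ are described by the positive measure
$$\Gamma_n(dx,dy,db)=\varphi(x)\,D^2u_{n,b}(y):S(dx,dy)\,db .$$
The second application could detect fine features created by the first, as interpolation detects its own knots. The next proposition excludes this.

**Proposition 6.** *Let $F=F_N(x,y,b)$ be Borel, Lipschitz in $(x,y)$, and zero for $y\notin B_{3/2}$. Assume that $|F|+\rho(y)|\nabla_{x,y}F|$ is bounded independently of $N$. Assume also that either*

*(i) $F$ does not depend on $x$, or*

*(ii) $F=0$ for $|x-y|>\rho(y)/2$.*

*Then*
$$\int F\,d\Gamma_n=\iint F\,m_n(y,db)\,\mu(dx,dy)+o(1).$$

*Proof.* Normalize the bound on $F$ to $1$, and take the partition with parameter $\sigma$. Up to a uniform error $O(\sigma)$, the function $\varphi(x)F$ equals
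$$\sum_i\varphi(x)\chi_i(y)F(y_i,b)\ \text{ in case (i)},\qquad\sum_{i,l}\chi_l(x)\chi_i(y)\varphi(y_l)F(y_l,y_i,b)\ \text{ in case (ii)}.$$
In case (ii), only the $O_\sigma(1)$ indices $l$ with $|y_l-y_i|\le\rho_i/2$ occur for each $i$. All the measures involved have bounded mass on $\{x\in B_4\}$. It suffices to treat these sums, and then let $\sigma\to0$.

Consider one term $\zeta(x)\chi_i(y)f(b)$, where $|f|\le1$. Set
$$u=\int f(b)u_{n,b}\,db\preccurlyeq w_n,\qquad\tilde u=\kappa_{\theta\rho_i}*u,\qquad g=\chi_i(u-\tilde u).$$
The term contributes $\int\zeta(x)\chi_i(y)D^2u(y):S$ to the left side. On the support of $\chi_i$,
$$\pm D^2\tilde u\le n\otimes n+o(1){\rm Id},\qquad\partial_{11}\tilde u(y)=\int f(b)\,m_n(y,db)+O(\sigma).$$
By (4), we may replace its contribution to the right side by $\int\zeta(x)\chi_i(y)D^2\tilde u(y):S$. The error, summed over all terms, is $O(\sigma)+o(1)$.

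Apply Lemma 2 to $w_n$ and $w_n+u$. On the support of $\chi_i$, it gives $|\nabla(u-\tilde u)|\lesssim\theta\rho_i$ and, since $\kappa$ is even, $|u-\tilde u|\lesssim\theta^2\rho_i^2$. Therefore, uniformly,
$$D^2g=\chi_iD^2(u-\tilde u)+o(1),\qquad g\preccurlyeq w_n+q_n+o(1)q .$$
By (3) and bounded overlap, it remains to show that the integrals $\int\zeta\,\partial_{11}Tg$ have sum $o(1)$.

In case (i), $\zeta=\varphi$, and
$$\Big|\int\varphi\,\partial_{11}Tg\Big|\lesssim\beta(B(y_i,\rho_i))+\int|g\,\partial_{11}\varphi|=o(\rho_i^d).$$
This is enough, since $\sum\rho_i^d\lesssim\sigma^{-d}$.

In case (ii), $\zeta=\chi_l$. Choose a unit vector $v\perp n$, fix an integer $R$, and put
$$Z(\tau)=\int\zeta(x-\tau v)\,\partial_{11}Tg(x)\,dx .$$
Two integrations by parts give
$$Z'(\tau)=-\int\partial_1\zeta(x-\tau v)\,\partial_1\partial_vTg(x)\,dx .$$
The ball $B(y_i,(R+1)\rho_i)$ is good. By (6), $Z(j\rho_i)=Z(0)+o(\rho_i^d)$ for $j=1,\dots,R$. The corresponding translates of $\zeta$ have disjoint supports, so
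$$\sum_{j=1}^R|Z(j\rho_i)|\le\int_{B_4}|\partial_{11}Tg|\lesssim\operatorname{tr}(S+S^w)\big(B_4\times B(y_i,\sigma\rho_i)\big).$$
The sum of $|Z(0)|$ over all terms is thus $O_\sigma(1/R)+o(1)$. Let $N\to\infty$, then $R\to\infty$. ∎

### 3.3 The lower bound

We can now state and prove the main result.

**Theorem 1 (Lower bound for convexity-preserving projections).** *Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, where $d\ge2$. Then no sequence of admissible projections satisfies (A). In particular, there is $c(X)>0$ such that, for every admissible $\pi$, some nonzero polynomial $p$ of degree at most $3$ satisfies*
$$\|\pi p-p\|_{L^1(X)}\ge c(X)\,\|p\|_{L^1(X)} .$$

*Proof.* The second assertion follows from the first. Assume (A), and put $\Psi_n=\psi\big((n\cdot x-b)/r(x)\big)$.

The $(x,b)$-marginal of $\Gamma_n$ has density $\varphi\,\partial_{11}T^2\ell_{n,b}$. By (2), (4) and (5),
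$$\int\Psi_n\,d\Gamma_n=A_n+o(1).\tag{13}$$
We bound the left side from below.

*Short steps.* Where $\vartheta>0$, we have $r(y)/r(x)=1+O(\sqrt\varepsilon)$. Since $\Psi_n=\psi(t_n+s_nr(y)/r(x))$, Proposition 1 and (1) give
$$\Psi_n\ge\psi(t_n)+\psi(s_n)+\psi'(t_n)\psi'(s_n)-O\Big(\psi(s_n)\sqrt{\psi(t_n)}+\psi(t_n)\sqrt{\psi(s_n)}+\sqrt\varepsilon\Big).$$
Multiply by $\vartheta$. By (1), Proposition 6(ii) applies to every term. Proposition 5 then yields
$$\int\vartheta\,\Psi_n\,d\Gamma_n\ge\int\vartheta\,\psi(t_n)\,d\mu+A_n-O(\alpha^{3/2}).\tag{14}$$

*Long steps.* Where $\chi(y)>\vartheta$, both $r(x)$ and $r(y)$ are at most $2\sqrt\varepsilon\,|x-y|$. Partition the pairs $(x,y)$ into Borel sets $E_n$, $n\in\mathcal N$, on which $|n\cdot(x-y)|\gtrsim|x-y|$.

On $E_n$, the condition $|s_n|\le1$ implies $\Psi_n\ge\frac12$, provided $\alpha$ is small. Hence, wherever $\chi(y)>\vartheta$,
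$$\Psi_n\ge\tfrac12\mathbf 1_{E_n}-2\psi(s_n).$$
By (4) for $S^w$, the $(x,y)$-marginals of the measures $\Gamma_n$ differ by $o(1)$ in total variation. Both cases of Proposition 6, with Propositions 3(a) and 5(a), therefore give
$$\sum_n\int(\chi(y)-\vartheta)\mathbf 1_{E_n}\,d\Gamma_n=\int(1-\vartheta)\,d\mu+o(1)$$
and
$$\int(\chi(y)-\vartheta)\,\psi(s_n)\,d\Gamma_n=\int(\chi(y)-\vartheta)\,a_n(y)\,d\mu+o(1)\lesssim\alpha^2 .$$

Add the long steps to the sum of (14) over $n$. Since $\psi\le1$ and $\mathcal N$ has $2d-1$ elements,
$$\sum_n\int\Psi_n\,d\Gamma_n\ge\Big(1+\frac1{4d-2}\Big)\sum_nA_n-O(\alpha^{3/2}).$$
With (13), this shows that $\sum_nA_n\lesssim\alpha^{3/2}$. But Proposition 4 gives $\sum_nA_n\gtrsim\alpha$. The constants do not depend on $\alpha$, so we reach a contradiction for $\alpha$ small. ∎

**Corollary 1.** *Let $X$ be as in Theorem 1. Let $Y$ be a zero-mean Gaussian random element of $\mathcal C^k(X)$, with RKHS $H$. Assume that $H\cap\mathcal C^2(X)$ is dense in $\mathcal C^2(X)$. Then there is $c>0$ such that every admissible $\pi$ on $\mathcal C^k(X)$ satisfies*
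$$\mathbb E\|\pi Y-Y\|_{L^2(X)}^2\ \ge\ \sup_{\|h\|_H\le1}\|\pi h-h\|_{L^2(X)}^2\ \ge\ c .$$

*Proof.* Every continuous linear functional $L$ satisfies $|Lh|^2\le\|h\|_H^2\,\mathbb E|LY|^2$. This gives the first inequality.

If the second fails, there are admissible $\pi_N$ with $\pi_Nh\to h$ in $L^2$ for all $h\in H$. Let $p$ have degree at most $3$ and let $\eta>0$. By density, fix $h_0\in H$ with $q\preccurlyeq h_0$, and choose $h\in H$ with $p-h\preccurlyeq\eta q$. Then
$$(\pi_N-{\rm Id})(p-h)\preccurlyeq\eta(\pi_Nh_0+h_0).$$
For a unit vector $e$ and $0\le\zeta\in\mathcal C_c^\infty(\Omega)$, it follows that
$$\limsup_N\Big|\int(\pi_Np-p)\,\partial_{ee}\zeta\Big|\le2\eta\int h_0\,\partial_{ee}\zeta .$$
Letting $\eta\to0$ gives (A), which Theorem 1 excludes. ∎

**Comments.** The density assumption holds for every stationary kernel whose spectral density is bounded away from zero on compact sets. Indeed, $H$ then contains the restrictions of all functions with smooth, compactly supported Fourier transform. This covers the Matérn kernels and the Gaussian kernel used in [3]. The constants above come from a compactness argument and are not explicit.

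### 3.4 Technical lemmas

**Lemma 1.** *Let $\Phi$ be a linear map on symmetric $d\times d$ matrices that preserves positive semidefiniteness. Put $c=\operatorname{tr}\Phi({\rm Id})/d$ and*
$$\mathcal D(\Phi)=\int_{|e|=1}\Phi(e\otimes e):({\rm Id}-e\otimes e)\,de .$$
*For every $\eta>0$ there is $L_\eta$, independent of $\Phi$, such that*
$$\max_{|A|\le1}|\Phi(A)-cA|\le\eta c+L_\eta\mathcal D(\Phi).$$

*Proof.* The maps with $c=1$ form a compact set. By homogeneity, it suffices to show that $\mathcal D(\Phi)=0$ forces $\Phi$ to be a multiple of the identity.

In that case, $\Phi(e\otimes e)=\lambda(e)\,e\otimes e$ for all unit vectors $e$. Let $Q$ be the orthogonal projection onto a plane. Every unit vector $e$ of this plane is an eigenvector of $\Phi(Q)$, with eigenvalue $\lambda(e)$. So $\lambda$ is constant on each plane, and hence constant. ∎

**Lemma 2.** *If $v$ is smooth and convex near $\overline B(y,2h)$ and $|y'-y|\le h$, then*
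$$|\nabla v(y')-\nabla v(y)|\lesssim h^{1-d}\int_{B(y,2h)}\Delta v .$$

*Proof.* Subtract the tangent plane at $y$, so that $v\ge0$. On the sphere of radius $2h$, convexity bounds $v$ by $2h$ times its radial derivative. By the divergence theorem, the mean of $v$ on this sphere is $O(h^{2-d}\int\Delta v)$.

Since $v$ is nonnegative and subharmonic, the same bound holds pointwise on $B(y,3h/2)$. By convexity, $|\nabla v|$ on $\overline B(y,h)$ is at most $2/h$ times this bound. ∎

**Lemma 3.** *Let $f_-,f_0,f_+:[-4,4]\to[-1,1]$ satisfy*
$$|f_-(\tau)+f_+(\tau')-2f_0(\tfrac{\tau+\tau'}2)|\le\eta\qquad\text{for all }\tau,\tau' .$$
*Then each of the three functions satisfies $|f(\tau)-f(0)|\lesssim\eta+|\tau|$ for $|\tau|\le2$.*

*Proof.* Let $\tau\ne0$ and $m=\lfloor4/|\tau|\rfloor$. For $0\le j<m$, compare the assumption at $((j+1)\tau,0)$ and at $(j\tau,\tau)$. This gives
$$|f_-((j+1)\tau)-f_-(j\tau)-f_+(\tau)+f_+(0)|\le2\eta .$$
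Summing over $j$ yields $|f_+(\tau)-f_+(0)|\le2\eta+2/m$. The argument for $f_-$ is symmetric. The bound for $f_0$ follows by taking $\tau'=\tau$. ∎

## 4 Illustration

The following elementary examples show the role of each assumption. They are included only for this purpose.

**The dimension.** For $d=1$, piecewise linear interpolation is admissible and converges [3].

**The degree.** Let $\pi f$ be the polynomial of degree at most $2$ whose derivatives of order at most $2$ have the same $\kappa$-averages as the distributional derivatives of $f$. Its Hessian is $\int f\,D^2\kappa$, which is positive semidefinite when $f$ is convex. Thus $\pi$ is admissible and reproduces all quadratics. Degree $3$ cannot be lowered in Theorem 1.

**The range.** Admissible projections exist onto large finite element spaces. Let $X$ be a triangulated polytope. Suppose that some piecewise linear $v_0$ has a strictly positive jump of normal derivative across every interior facet. Let $J$ be nodal interpolation, and put $\lambda(f)=\int_X(Jf-f)$.

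For convex $f$, the function $Jf-f$ is nonnegative and concave on each simplex. Hence $\|Jf-f\|_\infty$ is bounded by a mesh-dependent multiple of $\lambda(f)$. Each jump of $Jf$ is a positive multiple of a second difference across the facet, and the same second difference of $f$ is nonnegative. So, for $L$ large,
$$\pi f=Jf+L\,\lambda(f)\,v_0$$
is convex. Since $\lambda$ vanishes on piecewise linear functions, $\pi$ is an admissible projection onto the span of the hat functions. By Theorem 1, no choice of meshes makes these projections converge.

**Idempotence.** Let $X$ be a cube centred at the origin, and let $J_m$ be the tensor-product Bernstein operators. Fix $h$. Choose $0\le\zeta\in\mathcal C_c^\infty(\Omega)$ equal to $1$ on $(1-h)X+h\overline B_1$, and put $\lambda(f)=\int f\Delta\zeta$.

For convex $f$, we have $\|D^2M_hf\|_{\mathcal C^1}\le L_h\lambda(f)$. The operators $J_m$ fix affine functions and converge strongly on $\mathcal C^2(X)$. By compactness, there are $\eta_m\to0$ such that $(J_m-{\rm Id})M_hf\preccurlyeq\eta_m\lambda(f)q$ for all convex $f$. The finite-rank operators
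$$f\longmapsto J_mM_hf+\eta_m\lambda(f)\,q$$
therefore preserve convexity, and they converge to $M_h$ in operator norm on $\mathcal C^0(X)$. A diagonal sequence converges strongly to the identity.

## 5 Conclusion

For the convexity constraint, the projection scheme behind the *constrained* Kimeldorf–Wahba correspondence is confined to one variable. When $d\ge2$, bounded finite-rank projections satisfying (H2) cannot approximate all cubic polynomials. Nor can they approximate, in mean square, a GP whose RKHS contains a dense subset of $\mathcal C^2(X)$.

This does not prevent problem (P) from being approximated by other means. It shows that a convergent finite-rank linear approximation of such a process must give up either idempotence or (H2).
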